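# The Karmarkar-Karp Differencing Algorithm Has No Limit Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L_n$ be the output of the largest differencing method on $n$ independent uniform numbers in $[0,1]$. In simulations by Boettcher and Mertens, the densities of $L_n/\mathbb E[L_n]$ collapse onto one curve. We prove that this collapse cannot be improved to a limit theorem: no rescaling of $L_n$ converges in distribution, except to zero. The sequence $L_n/\mathbb E[L_n]$ has a continuum of subsequential limit laws. Their upper tails record $\log_2(n/\log_2 n)$ modulo 1 through an explicit sequence of square-root cusps.

## 1 Introduction

Draw $n$ independent numbers uniformly from the unit interval, and keep exchanging the two largest for their difference until one number $L_n$ remains. This number is tiny, and it is random. If we measure it in units of its mean, does its distribution settle down as $n$ grows? We show that it does not.

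The procedure is the *largest differencing method* (LDM) of Karmarkar and Karp [1] for number partitioning, and $L_n$ is the discrepancy of the partition it finds. Differencing is the standard benchmark for polynomial time algorithms on this problem [2]. Yakir [3], using exponential spacings as proposed by Lueker [4], proved that $\mathbb E[L_n]=n^{-\Theta(\ln n)}$.

Boettcher and Mertens [5] predicted the constant $1/(2\ln2)$ in the exponent, and they also studied the whole distribution. Their simulated densities of $L_n/\mathbb E[L_n]$ for different $n$ fall on a common curve [5, Fig. 3], and they concluded that one scale governs all the statistics of $L_n$. We show that this conclusion holds in the sense of tightness and fails in the sense of convergence. Define the *phase*
$$\theta_n=\log_2\frac{n}{\log_2n}\pmod 1 .$$

**Theorem 1.** *(a) The sequence $\ln(L_n/\mathbb E[L_n])$ is tight.*

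*(b) Suppose that along a subsequence $\theta_n\to\theta$ modulo 1 and $L_n/\mathbb E[L_n]\to X$ in distribution. Define $x(t)$ by $\mathbb P(X>x(t))=e^{-t}$, and put $t_j=2^{j+\theta}(j\ln2)^2$. Then*
$$\lim_{j\to\infty}\frac1{\ln t_j}\,\ln\frac{x(t_j)}{x(\tau t_j)}=\sqrt{2(1-\tau)}\qquad\left(\tfrac12\le\tau\le1\right).\tag{1}$$

**Corollary 2.** *Every $\theta$ occurs in (b), and limits with different phases have different laws, even after rescaling. For no constants $c_n>0$ does $L_n/c_n$ converge in distribution to a finite random variable other than $0$.*

*Proof.* The sequence $\log_2(n/\log_2n)$ diverges and its increments vanish. By (a), every phase therefore occurs.

Formula (1) is invariant under rescaling of $X$. If it held for two phases, there would be $\rho\in(\frac12,1)$ with
$$\sqrt{1-\tau}=\sqrt{1-\rho\tau}-\sqrt{1-\rho}$$
for $\tau$ near 1. This is impossible, since the right side is $O(1-\tau)$.

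If $L_n/c_n$ had a nonzero limit, (a) would force $c_n\asymp\mathbb E[L_n]$. All limits in (b) would then agree up to scale. ∎

The closest precedent for the phase is deterministic. De Bruijn [6] found a periodic term in $\log_2(n/\ln n)$ in the asymptotics of binary partitions. These obey the lagged Fibonacci recursion that [5] uses as a heuristic model of LDM; see also [7]. Theorem 1 concerns the algorithm itself.

Section 2 recalls the exact recursions. Section 3 derives a rate equation with error bounds and shows that it is contracting. Section 4 takes its continuum limit, and Section 5 shows that the last steps of LDM remember the phase. Section 6 recovers the phase from the tail of $L_n$. An energy estimate is left to the Appendix.

Throughout, $C$ and $c$ are positive absolute constants and $\gamma$ is Euler's constant. We omit the rounding of large list sizes.

## 2 Exact Recursions

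We use two facts from [3] and [5, Sec. 3].

First, run LDM on the partial sums $S_1,\dots,S_n$ of independent unit exponentials. The output is $\hat L_n=S_{n+1}L_n$ in law, with independent factors. It therefore suffices to prove Theorem 1 for $\hat L_n$.

Second, condition on the ranks at which earlier differences were inserted. When $m$ numbers remain, the gaps of the sorted list (the first measured from 0) are independent exponentials with rates $\lambda_1,\dots,\lambda_m$. Initially all rates are 1. *Step $m$* replaces the rates by
$$(\lambda_1+\lambda_m,\dots,\lambda_k+\lambda_m,\lambda_k,\dots,\lambda_{m-2})$$
if the difference gets rank $k\le m-2$. We call such a step *regular*. Otherwise the difference becomes the largest number and the step is *exceptional*. The new rates are then $(\lambda_1+\lambda_m,\dots,\lambda_{m-2}+\lambda_m,\lambda_m)$, and this happens with probability
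$$\prod_{i=1}^{m-2}\frac{\lambda_i}{\lambda_i+\lambda_m}.\tag{2}$$

The *history* is the sequence of all ranks, and a *run* is a maximal sequence of consecutive exceptional steps. At size $m$, write
$$\mu_m=\lambda_m,\qquad \nu_m=\lambda_{m-1},\qquad \Sigma_m=\lambda_1,$$
and let $B_m$ be the second largest number. For $q>n$ we set $\Sigma_q=1$ and count step $q$ as regular.

The top gap is independent of the lowest $m-2$ gaps. So the laws of the history and of the current list do not change if step $m$ discards the two largest numbers and inserts
$$Y_m=\xi_m/\mu_m ,$$
where $\xi_2,\dots,\xi_n$ are fresh unit exponentials. We use this version from now on. Its output is $\hat L_n=Y_2=\xi_2/W$, where $W=\mu_2$.

**Lemma 3.**

1. *$\Sigma_m=1+\sum_{j>m}\mu_j$ and $\Sigma_{m-1}\le2\Sigma_m$. Also $\mu_{m-1}\ge\mu_m$, and $\mu_{m-1}\ge\nu_m$ if step $m$ is regular.*
2. *$\nu_m=1+\sum_{j>m,\;Y_j\ge B_m}\mu_j$.*
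3. *At size $m$, $\lambda_i\ge\Sigma_{m+i-1}$ for $i<m$. Hence $\mu_m\ge\Sigma_{2(m+d)}$ if one of the steps $m+1,\dots,m+d$ is regular.*
4. *If exactly $j$ exceptional steps immediately precede step $m$, then (2) is at most $(2j+3)/(m+2j+1)$.*

*Proof.* Give the $i$th smallest number the weight $\lambda_i-\lambda_{i+1}$, with $\lambda_{m+1}=0$. Initially the largest number has weight 1 and the others have weight 0. Step $m$ adds the weights of the two removed numbers to the largest survivor and gives $Y_m$ the weight $\mu_m$. That survivor is removed in the next step. So the $m-2$ smallest numbers always carry their original weights, which are 0 or $\mu_j$ for distinct $j>m$. This gives 1–3.

Induction on $j$ gives $\lambda_{m-i}\le(i+1+2j)\mu_m$. With this bound the product (2) telescopes, which proves 4. ∎

Call a number *ordinary* if it is an input or was created by a regular step. Let $Z_1<Z_2<\cdots$ be all the ordinary numbers, and put $Z_0=0$.

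**Lemma 4.** *Let $r_1\ge r_2\ge\cdots$ be the sequence $\nu_2,\mu_2,\dots,\nu_n,\mu_n$, with $\mu_m$ deleted whenever step $m+1$ is exceptional. Given the history, the variables $G_i=r_i(Z_i-Z_{i-1})$ are independent unit exponentials. If $r_i>1$, then $Z_i\le\max_j\xi_j$.*

*Proof.* Ordinary numbers are removed in decreasing order. The gaps below the two numbers removed at size $m$ have rates $\mu_m$ and $\nu_m$. After normalization, these gaps are independent of the past ranks, the previously discarded gaps, the survivors and the future $\xi_j$. This proves the first claim.

The quantity $r_i-1$ is a sum of original weights of numbers $Y_j\ge Z_i$, and $Y_j\le\xi_j$. This proves the second. ∎

## 3 Rate Equation

We describe a history by three nonincreasing functions,
$$J(z)=\#\{m:\mu_m>e^z\},\quad N(z)=\sum_m\Big(1-\frac{e^z}{\mu_m}\Big)_+,\quad M(x)=\sum_m\big(1-e^{-\mu_me^{-x}}\big).$$
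Let $\zeta$ be the inverse of $N$ on $(0,n-1)$, and put $\zeta=-\infty$ beyond that interval. The function $\zeta(m)$ is a smoothed version of $\ln\mu_m$, since
$$N(z)\le J(z)\le N(z-s)/(1-e^{-s})\qquad(s>0).\tag{3}$$

Termwise integration shows that $M=\mathcal KN$, where
$$\mathcal Kf(x)=\int_0^\infty f(x+\ln u)\,(2-u)e^{-u}\,du .$$
The kernel has total mass 1 and absolute mass $1+2e^{-2}<1.28$. For affine $f$ we have $\mathcal Kf(x)=f(x-1-\gamma)$.

Let $b_0$ be a large constant. For $b_0\le b\le n$ and $q\ge b$, put
$$h(q)=b^{0.48}q^{0.52}/\ln^3b,\qquad\text{so that}\qquad h(q)\le q/\ln^3q .$$
A history is *$b$-good* if it has two properties. For every $q\ge b$, at most $6h(q)$ of the steps $3,\dots,q$ are exceptional. Moreover, it satisfies the *rate equation*
$$\Big|2N(z)-\sup_x\big[M(x)-e^{z-x}\big]\Big|\le C\,h(N(z)+b)\qquad(z\ge0).\tag{4}$$
A $b_0$-good history is $b$-good for every larger $b$.

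The first property alone forces rapid growth of the rates. Suppose $m\ge b$ and $J(z)\le m$. Lemma 3.3 gives $\Sigma_{2.003m}\le e^z$ whenever $2.003m<n$. Consequently
$$J\big(z-\ln\tfrac m{1000}\big)\le2.005\,m,\qquad J(z-s)\le3m\cdot2.01^{s/\ln m}\quad(s\ge0),\tag{5}$$
where the second bound follows by iterating the first. In particular $J\le C(N+b)$, and $\sum_{\mu_j\le e^z}\mu_j\le Cme^z$.

**Proposition 5.** *The history is $b$-good with probability at least $1-\exp(-b/\ln^7b)$.*

*Proof.* For each integer $q\ge b$ we discard events of probability at most $q^Ce^{-ch(q)^2/q}$. These probabilities sum to less than $\exp(-b/\ln^7b)$.

*Exceptional steps.* Let $\ell_m$ be the length of the run starting at size $m$, truncated at $m/4$, and let $\ell_m=0$ if no run starts there. By Lemma 3.4, a run starts with probability at most $3/m$. For $m\ge20$ it continues with probability at most $1/2$ until the truncation. Hence
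$$\mathbb E\exp\Big(\tfrac12\sum_{m\le q}\ell_m\Big)\le\prod_{m\le q}(1+C/m)\le q^C,$$
and we may assume $\sum_{m\le q}\ell_m\le h(q)$ for all $q\ge b$. Then only runs starting below $4h(b)+4$ can be truncated. At most $4h(b)+4+h(2q)\le6h(q)$ steps up to $q$ are exceptional.

*Counting ordinary numbers.* Put $O(y)=\#\{i\ge1:Z_i\le y\}$ and $\mathcal M(y)=M(-\ln y)$. We claim that for $b\le q\le n$,
$$|O(y)-\mathcal M(y)|\le Ch(q)\qquad(y\le h(q)/\Sigma_q).\tag{6}$$

At size $q$ all gaps have rate at most $\Sigma_q$. By a Poisson tail bound, at most $3h(q)$ numbers of that list lie in this range. Then no previously removed number does. The steps before $q$ contribute at most $h(q)$ to $\mathcal M$.

For the remaining steps, apply Azuma's inequality to $\sum_{j\le q}(\mathbf 1_{Y_j\le y}-1+e^{-\mu_jy})$. Do this on a geometric grid of ratio $1+1/q$ from $4^{-q}/\Sigma_q$ to $h(q)/\Sigma_q$, which has at most $Cq^2$ points. Since $\mu_j\le2^q\Sigma_q$, the compensator changes by at most 1 below the grid and between neighbouring points. Removing the exceptional numbers gives (6).

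We may also assume that $\max_j\xi_j\le h(n)$ and that $|G_1+\dots+G_i-i|\le h(\max(i,b))$ for all $i$.

*The equation.* Fix $w=e^z\ge1$ and put $m=J(z)+b$. By Lemma 3.1, the inequalities $\nu_j>e^z\ge\mu_j$ can hold only along a single run and at one further step. Thus
$$i_0:=\#\{i:r_i>w\}\quad\text{satisfies}\quad|i_0-2J(z)|\le Ch(m).$$
Integrating this estimate over the thresholds above $w$ shows that $\sum_i(1-w/r_i)_+$ is within $Ch(m)$ of $2N(z)$.

Now $i-wZ_i=\sum_{l\le i}(1-wG_l/r_l)$. For $i\le i_0$, Abel summation lets us replace each $G_l$ by 1 with total error $Ch(m)$. Beyond $i_0$ the terms are at most $1-G_l$. Beyond $Cm$ they are at most $1-2G_l$, by (5). So $\sup_y[O(y)-wy]$ is within $Ch(m)$ of $2N(z)$, and $y=Z_{i_0}$ attains the supremum up to $Ch(m)$. Also $Z_{i_0}\le\min(Cm/w,h(n))$.

Take $q=\min(25m,n)$. If $q<n$, then (5) and Lemma 3.3 give $\Sigma_q\le w/m$, and $\mathcal M'(y)\le\Sigma_q+q/y$. If $q=n$, then $\mathcal M'(y)\le n/y$ and $\mathcal M'(\ln n)\le1$. In both cases the maximizer of the concave function $\mathcal M(y)-wy$ is at most $50m/w$. Both this maximizer and $Z_{i_0}$ lie in the range of (6), and (4) follows. ∎

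The proof also shows that the supremum in (4) may be restricted to
$$x\ge z-\ln\big(50(J(z)+b)\big).\tag{7}$$

**Proposition 6.** *Two $b$-good histories, with functions $N$ and $N^*$, satisfy*
$$|N(z)-N^*(z)|\le Ch\big(N(z)+N^*(z)+b\big)\quad\text{for all }z.$$

*Proof.* Choose $m=C(N(z)+N^*(z)+b)$ so that both counting functions are at most $m$ at $z$. Put $m_i=2.005^im$, $z_0=z$ and $z_{i+1}=z_i-\ln(m_i/1000)$. Define a weight $\omega$ by $\omega(z_i)=1.45^i$, interpolating $\ln\omega$ linearly and setting $\omega=1$ to the right of $z$.

By (5) and $2.005^{0.52}<1.45$, the error in (4) at any point $x$ is at most $Ch(m)\omega(x)$. Let $D=\sup|N-N^*|/\omega<\infty$. The shift allowed by (7) multiplies $\omega$ by at most $1.46$, and $\mathcal K$ has norm at most $1.28$ in this weighted space. Subtracting the two rate equations gives, for $x\ge0$,
$$2|N-N^*|(x)\le\big(1.46\cdot1.28\,D+Ch(m)\big)\,\omega(x).$$
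For $x<0$ we have $(N-N^*)(x)=e^x(N-N^*)(0)$, so the same bound holds. Since $1.46\cdot1.28<2$, we get $D\le Ch(m)$. ∎

**Lemma 7.** *On a $b$-good history, let $m\ge b$, $\zeta(m)\ge0$ and $h(m)/m\le\delta\le c$. Then*
$$\zeta\big(2m(1+C\delta)\big)-3\ln\tfrac1\delta\ \le\ \zeta(m)-\ln m\ \le\ \zeta\big(2m(1-C\delta)\big)+3\ln\tfrac1\delta.\tag{8}$$
*If $b=b_0$, then for each fixed integer $r\ge0$ and fixed $\eta>0$,*
$$\zeta(m)=r\ln n+O(\ln\ln n)\qquad\big(\tfrac12+\eta\le2^rm/n\le1-\eta\big).\tag{9}$$

*Proof.* For $v>0$,
$$(1-\delta)\big(1-\tfrac1{\delta v}\big)_+\le1-e^{-v}\le\big(1-\tfrac{\delta^2}v\big)_++\min(\delta,v).$$
Summing over $v=\mu_je^{-x}$ and using (5), we obtain
$$(1-\delta)N\big(x+\ln\tfrac1\delta\big)\le M(x)\le(1+C\delta)N\big(x-2\ln\tfrac1\delta\big)+C\delta b.\tag{10}$$
Apply (4) at $z=\zeta(m)$. The choice $x=z-\ln(\delta m)$ gives the left half of (8), and (7) gives the right half.

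At $z=0$, (4) gives $N(0)=n/2+O(h(n))$. Since $N$ is affine in $e^z$ for $z\le0$, (9) holds for $r=0$. Induction using (8) with $\delta=1/\ln n$ gives the other cases. ∎

For each $n$, fix one $b_0$-good *reference history*, with functions $N^*$ and $\zeta^*$.

*Proof of Theorem 1(a).* Put $w_n=\exp\zeta^*(b_0)$ and consider a $b$-good history with $b\le n/C$. Proposition 6 gives $N(\zeta^*(b))>0$, so $\ln W\ge\zeta^*(b)$. It also gives $J(\ln w_n)\le Cb$. By (8) and Lemma 3,
$$e^{-C\ln^2b}\le W/w_n\le2^{Cb}.$$
For $b>n/C$ the lower bound is trivial, because $W\ge1$ and $\ln w_n\le C\ln^2n$.

By Proposition 5, $\ln(W/w_n)$ is therefore tight and $\mathbb E[w_n/W]\asymp1$. Since $\hat L_n=\xi_2/W$, the claim follows. ∎

## 4 Continuum Limit

In this section, Section 5 and the Appendix, we work with the reference history and drop the stars.

Each use of (8) loses a power of $\ln m$ in the rates, which is too much to follow the phase. A sharper estimate comes from straight lines. The map $N\mapsto\frac12\sup_x[\mathcal KN(x)-e^{z-x}]$ moves a line of slope $-a$ to the right by $\ln a+\gamma$ and halves it. The map does not preserve order, because the kernel changes sign. The following substitute for a comparison principle is proved in the Appendix.

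**Lemma 8.** *Let $p$ be large, $\varepsilon=p^{-0.01}$, $R=p^{0.975}$, and let $T\le p^{0.96}$ be a positive integer. Suppose that*
$$2^p\le n_0\le\min(4^p,n/32),\qquad p^{-1.05}\le a/n_0\le p^{-0.99},$$
*and that*
$$N(z_0+x)\le n_0-ax+\tfrac12a\varepsilon|x|\qquad(|x|\le4R).$$
*Put $z_{i+1}=z_i+\gamma+\ln(2^{-i}a)$. Then $2^TN(z_T)\le n_0+ap^{0.951}$.*

From this we derive a variational formula of Hopf–Lax type. Put
$$\zeta_k(v)=\zeta(2^kv)+k(1+\gamma)+\tfrac12k(k+1)\ln2 .$$

**Proposition 9.** *Let $p=\log_2m$ be large, let $k\in[p/30,p/3]$ be an integer, and suppose $2^km\le n/C_0$ for a large constant $C_0$. Then*
$$\zeta(m)=\max_{\alpha>0}\big[\zeta_k(m+k\alpha)+k\ln\alpha\big]+O(p^{0.996}),\tag{11}$$
*and every maximizer satisfies $\alpha\asymp m/p$.*

*Proof.* Call the maximum $H=H(m)$. By (5),
$$N(z-s)\le C(N(z)+m)\,e^{1.01s/p}\qquad(s\ge0).\tag{12}$$
So multiplying the argument of $\zeta$ by $K$ lowers $\zeta$ by at least $0.99p(\ln K-C)$. This rules out $k\alpha\gg m$. By (8), $\zeta(2^km)-\zeta(2^{k+1}m)\le Cp$, which rules out $k\alpha\ll m$.

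It follows that $H(m(1+\delta))=H(m)+O(p|\delta|)$ for small $\delta$. It is therefore enough to prove
$$\zeta\big(m(1-Cp^{-1/3})\big)\ge H-2p^{2/3},\qquad \zeta\big(m(1+Cp^{-0.004})\big)\le H+p^{0.996}.\tag{13}$$

*Lower bound.* Let $\bar N$ be the convolution of $N$ with a smooth probability density rescaled to $[-\ell,\ell]$, where $\ell=p^{2/3}$. By (12), $|\bar N''|\le C(\bar N+m)/\ell^2$. Choose $x=z-\ln a$ in (4), average, and expand $\mathcal K\bar N$ to second order. For $a\ge1$, $z\ge\ell$ and $\bar N(z)\ge m/2$, this gives
$$2\bar N(z+\ln a+1+\gamma)\ge(1-C/\ell^2)\bar N(z)-a .$$
Let $\alpha$ be a maximizer. Start at $z=\zeta(2^k(m+k\alpha))-\ell$ and apply this inequality with $a=2^k\alpha,\dots,2\alpha$. The result is $\bar N(H-\ell)\ge m(1-Ck/\ell^2)$, which gives the first half of (13).

*Upper bound.* Put $s_j(\alpha)=j(\ln\alpha+\gamma)+\frac12j(j+1)\ln2$. Define $\alpha_j(z)$ by $z=H-s_j(\alpha_j(z))-j$, and define the barriers
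$$\Psi_j(z)=2^j\big(m+j\alpha_j(z)\big).$$
The definition of $H$ says that $N\le\Psi_k$.

Suppose $N\le\Psi_j+2^jm\beta$ with $0\le\beta\le1$. Let $j'=j-T\ge p^{0.995}$ with $T\le p^{0.96}$. We claim that
$$N\le\Psi_{j'}+2^{j'}m\big(\beta+Cp^{-0.044}\big).\tag{14}$$

Fix $z$, put $\alpha=\alpha_{j'}(z)$, and let $K$ be a large constant. First suppose $mp^{-1.048}\le\alpha\le Km/j'$. Take $a=2^j\alpha$ and $z_0=z-s_j(\alpha)+s_{j'}(\alpha)$, so that $z_T=z$. For $|x|\le4R$,
$$\Psi_j(z_0+x)=2^jm+aj\,e^{-(x+T)/j}\le2^jm+aj'-ax+\tfrac12a\varepsilon(|x|+T).$$
Lemma 8, with $n_0=2^jm(1+\beta)+aj'+a\varepsilon T$, gives (14) at $z$.

For smaller $\alpha$, (14) follows from the monotonicity of $N$. For larger $\alpha$, apply (12) at the point where $j'\alpha_{j'}=m$. At distance $s$ to the left of that point, $N\le C2^{j'}me^{1.01s/p}$, whereas $\Psi_{j'}\ge2^{j'}me^{s/j'}$. Since $j'\le p/3$ and $e^{s/j'}\ge K$, the barrier is the larger. This proves (14).

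After at most $p^{0.04}$ applications of (14), we reach $j=\lceil p^{0.995}\rceil$ with $\beta\le Cp^{-0.004}$. Evaluating the bound where $\alpha_j=m/p^2$ gives
$$\zeta\big(2^jm(1+Cp^{-0.004})\big)\le H-s_j(m/p^2)-j .$$
Now apply (8) $j$ times with $\delta=p^{-3}$. The loss is $O(j\ln p)$, and the second half of (13) follows. ∎

## 5 Memory of the Phase

Fix a subsequence along which $\theta_n\to\theta$. From now on, $o(\cdot)$ refers to the limit in which first $n\to\infty$ along this subsequence, and then $m\to\infty$ or $j\to\infty$. Put
$$m_j=2^{j+\theta}\,j\ln2,\qquad\varphi(s)=\max_{i\in\mathbb Z}\,(1-i-2^{-i}s).$$
The graph of $\varphi$ is the polygon that interpolates $-\log_2s$ at the powers of two.

**Proposition 10.** *Locally uniformly in $s>0$,*
$$\frac{\zeta(sm_j)-\zeta(m_j)}{j\ln2}=\varphi(s)+o(1).$$

*Proof.* We follow the maximizers of (11) back to the start of the algorithm. Fix a large $m$ and put $p=\log_2m$. Let $K$ be the largest integer with $2^KKm/p\le n/C_1$, where $C_1$ is a large constant. Then $K\sim\log_2n$. Choose integers $0=K_0<\dots<K_I=K$ such that
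$$k_i=K_{i+1}-K_i\in[p_i/20,\,p_i/10],\qquad\text{where }p_i=p+K_i.$$

Starting from $v_0=m$, apply Proposition 9 at the size $2^{K_i}v_i$. After rescaling $\alpha$ by $2^{K_i}$, it reads
$$\zeta_{K_i}(v_i)=\max_\alpha\big[\zeta_{K_{i+1}}(v_i+k_i\alpha)+k_i\ln\alpha\big]+O(p_i^{0.996}).$$
Let $\alpha_i$ be a maximizer and put $v_{i+1}=v_i+k_i\alpha_i$. Comparing two consecutive applications with a single one of length $k_i+k_{i+1}$ gives
$$(k_i+k_{i+1})\ln\frac{k_i\alpha_i+k_{i+1}\alpha_{i+1}}{k_i+k_{i+1}}\le k_i\ln\alpha_i+k_{i+1}\ln\alpha_{i+1}+Cp_i^{0.996}.$$
By strict concavity of the logarithm, $|\ln(\alpha_{i+1}/\alpha_i)|\le Cp_i^{-0.002}$. The $p_i$ grow geometrically, so
$$\alpha_i=\alpha_0\big(1+O(p^{-0.002})\big).$$
Inductively this gives $m\le v_i\le Cmp_i/p$, which justifies each application of Proposition 9.

The last point $m'=2^Kv_I$ is of order $n$, and it maximizes
$$\zeta(m')+k_{I-1}\ln(2^{-K}m'-v_{I-1}).$$
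Every limit point of $m'/n$ must be a power of two. Otherwise we could multiply $m'$ by a fixed factor slightly above 1. This would change the first term by $O(\ln\ln n)$, by (9), and raise the second by a multiple of $\ln n$. Since $v_I=m+K\alpha_0(1+O(p^{-0.002}))$, we conclude that
$$\log_2\alpha_0=\theta+o(1)\pmod1.\tag{15}$$

Next use the endpoint $v_1$ as a trial point in (11) at a nearby size $\tilde m$. For $|\tilde m-m|\le cm$, this gives
$$\zeta(\tilde m)\ge\zeta(m)-\frac{\tilde m-m}{\alpha_0}-Cp\Big(\frac{\tilde m}m-1\Big)^2-Cp^{0.996}.\tag{16}$$

The functions in the proposition are monotone, and they are locally bounded by (8). Let $f$ be any pointwise subsequential limit. By (15) and (16), for every $s$ there is a power of two $\sigma\asymp1/s$ such that
$$f(\tilde s)\ge f(s)-\sigma(\tilde s-s)-C(\tilde s/s-1)^2\qquad(|\tilde s-s|\le cs).$$
So $f$ is locally semiconvex, and $-f'$ is a power of two almost everywhere. The derivative of a semiconvex function has no downward jumps. Hence $f$ is convex and piecewise linear.

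By (8), $f(2s)=f(s)-1$. The interval on which $f'=-1$ therefore has the form $[s_0,2s_0]$, and $s_0=f(s_0)-f(2s_0)=1$. Thus $f=\varphi$. ∎

In particular, changing $m$ by a factor $1+o(1)$ changes $\zeta(m)$ by $o(\ln m)$, and conversely. We use this freely below.

## 6 Tail of the Final Difference

We restore the stars on the reference history. Put $\Lambda=\ln m$ and
$$\mathcal I(m)=\int_{\zeta^*(m)-\Lambda}^{\zeta^*(m)}\big(2m-N^*(z)\big)\,dz=\int_m^{2m}\big(\zeta^*(m)-\zeta^*(v)\big)\,dv+o(m\Lambda).$$
Proposition 10 gives
$$\mathcal I(sm_j)=t_j\big(1-\tfrac12(2-s)^2+o(1)\big)\qquad(1\le s\le2).\tag{17}$$
Thus $\mathcal I(m)\asymp m\Lambda$, and $\mathcal I$ is strictly increasing to leading order.

One way for $W$ to be small is that all steps from size $m$ on are exceptional. We compute the cost of this event and show that no other way is cheaper.

**Proposition 11.** *For a suitable deterministic term $o(\Lambda)$,*
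$$\mathbb P\big(\ln W\le\zeta^*(m)+o(\Lambda)\big)\ge e^{-(1+o(1))\mathcal I(m)}.$$
*Conversely,*
$$\mathbb P\big(\ln W\le\zeta^*(m)\big)\le e^{-(1-o(1))\mathcal I(m)}.$$

*Proof of the lower bound.* By (3) and Propositions 5, 6 and 10, with probability at least $1/2$ we have $\ln\mu_q=\zeta^*(q)+o(\Lambda)$ for all $m\le q\le3m$. This event is determined at size $m$.

Given the rates at size $m$, the products (2) telescope. All remaining steps are exceptional, so that $W=\mu_m$, with probability
$$\prod_{i\le m-2}\frac{\lambda_i}{\lambda_i+(m-1-i)\mu_m}.$$
Lemma 3.3 gives $\lambda_i\ge(m/\Lambda)\,\mu_{m+i+m/\Lambda}$. The negative logarithm of the product is therefore at most
$$\sum_{i\le m}\ln\Big(1+\frac{\Lambda\mu_m}{\mu_{m+i+m/\Lambda}}\Big)=\mathcal I(m)+o(m\Lambda).$$

*Proof of the upper bound.* Put
$$b=m\Lambda^{10},\qquad k=\lceil12\log_2\Lambda\rceil,\qquad Q=me^{\sqrt\Lambda}.$$
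Outside an event of probability $\exp(-m\Lambda^{1.1})$, the following three statements hold:

- The history is $b$-good.
- $\sum_{j\le Q}\xi_j\le2Q$.
- At most $m\Lambda^{-1/4}$ numbers of the list at size $Q$ lie below $\exp(-\Lambda^{1.4})/\Sigma_Q$.

The last is a Poisson tail bound. Assume all three, and assume $\ln W\le\zeta^*(m)$. By Proposition 6 and (8), uniformly for $m/4\le q\le5b$,
$$\ln\mu_{2^kq(1+o(1))}=\zeta^*(q)-k\Lambda+o(\Lambda).\tag{18}$$

*A long run must occur.* Call a run starting at size $q$ *long* if its length is at least $q/\Lambda$. Let $\bar m$ be the largest starting size of a long run, or $m/4$ if no long run starts above $m/4$. For $\bar m\le q\le Q$, Lemma 3.3 gives
$$\mu_q\ge(q/\Lambda)\,\mu_{2q(1+4/\Lambda)}.$$
Iterating this $k$ times and using (18), we find
$$\ln W\ge\ln\mu_{\bar m}\ge\zeta^*(\bar m)-o(\Lambda).$$
Hence $\bar m\ge(1-o(1))m$, and a long run does start at $\bar m$. Goodness implies $\bar m\le b$.

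*The run needs many small numbers.* Put
$$D(z)=\#\{j\le Q:Y_j\le e^{-z}\}.$$
All levels used below exceed $z_-=\zeta^*(m\Lambda^{23})$. By (5) and Lemma 3.3, $\Sigma_Q\le\exp(z_--c\Lambda^{3/2})$. So only $o(m)$ numbers of the list at size $Q$ lie below $4Qe^{-z_-}$.

At most $2me^{-\sqrt\Lambda}$ indices $j\le Q$ have $\xi_j>e^{2\sqrt\Lambda}$. One of the first $\bar m/\Lambda$ steps of the run therefore creates a largest number that is at most $e^{2\sqrt\Lambda}/\mu_{\bar m}$. The whole list then obeys this bound, as do all but $o(m)$ of the later numbers. Thus
$$D(z)\ge(2-o(1))\bar m\qquad\text{for } z\le\bar z,\quad\text{where }\bar z=\zeta^*(\bar m)-o(\Lambda).\tag{19}$$

*Small numbers are costly.* Let $z\ge z_-$ with $J(z)\ge1$, and put $q=J(z)+1$. By Lemma 3.2,
$$e^z<\nu_q\le\Sigma_Q+\sum_{j\le Q}\xi_j/B_q,$$
so $B_q\le4Qe^{-z}$. This bound applies to $q-1$ numbers of the list at size $q$, and also to $Y_2,\dots,Y_q$. Therefore
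$$D(z-\ln4Q)\ge2J(z)-o(m).$$

Now let
$$\pi(z)=\#\{j\le Q:\ \ln\mu_j+2\sqrt\Lambda\le z\le-\ln Y_j\},\qquad\Lambda'=\ln4Q+2\sqrt\Lambda.$$
Then
$$D(z)\le\pi(z)+J(z-2\sqrt\Lambda)\le\pi(z)+\tfrac12D(z-\Lambda')+o(m).$$
Iterate $k$ times, and note that $k(\Lambda'-\Lambda)=o(\Lambda)$. By (18), for $\bar z-\Lambda'\le z\le\bar z$,
$$D(z)\le\sum_{i=0}^k\pi(z-i\Lambda')+N^*(z)+o(\bar m).$$
Integrate over this interval and use (19). The translates of the interval are disjoint, so
$$\Pi:=\int\pi(z)\,dz\ \ge\ (1-o(1))\,\mathcal I(\bar m)\ \ge\ (1-o(1))\,\mathcal I(m).$$

But $\Pi=\sum_{j\le Q}\big(\ln(1/\xi_j)-2\sqrt\Lambda\big)_+$ is a sum of independent variables, and
$$\mathbb E\,e^{(1-1/\Lambda)\Pi}\le\big(1+\Lambda e^{-2\sqrt\Lambda}\big)^Q=e^{o(m)}.$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 1(b).* Define $x_n(t)$ by $\mathbb P(\hat L_n>x_n(t))=e^{-t}$. For all $x,w>0$,
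$$e^{-xw}\,\mathbb P(W\le w)\le\mathbb P(\hat L_n>x)\le\mathbb P(W\le w)+e^{-xw}.$$
Let $t=(1+o(1))\mathcal I(m)$ and fix a small $\eta>0$. In the right inequality take $xw=2t$ and apply Proposition 11 at size $(1+\eta)m$. In the left inequality take $xw$ to be a sufficiently small multiple of $t$ and apply the proposition at size $(1-\eta)m$.

Since the leading term of (17) is strictly increasing, these two values of $x$ enclose $x_n(t)$. Letting $\eta\to0$ gives
$$\ln x_n(t)=\ln t-\zeta^*(m)+o(\ln m).$$

By the proof of (a), $X$ is a scale mixture of exponentials. Its distribution function is continuous and strictly increasing, so $x_n(t)/\mathbb E[\hat L_n]\to x(t)$. Choose $s\in[1,2]$ with $\tau=1-\frac12(2-s)^2$. By (17) and Proposition 10,
$$\ln\frac{x(t_j)}{x(\tau t_j)}=\zeta^*(sm_j)-\zeta^*(2m_j)+o(j)=(2-s)\,j\ln2+o(j).$$
As $2-s=\sqrt{2(1-\tau)}$ and $\ln t_j\sim j\ln2$, this is (1). ∎

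## 7 Conclusion

On uniform inputs, the output of LDM has a single scale but no single limit law. The algorithm passes through about $\log_2n$ halvings of the list, and these do not erase the phase of $n$. The logarithms of the last rates follow a polygon whose corners depend on that phase, and the corners reappear as cusps in the tail of the output.

This is consistent with the simulations in [5]. We separate the limit laws far out in their tails and give no numerical bound on the distance between them, which may be much too small to see. We have also not shown that the phase determines the entire limit law.

## Appendix: Energy Estimate

We prove Lemma 8. The rate equation alternates between a Hamilton–Jacobi flow and a convolution that contracts $L^2$. For scalar conservation laws, the idea that one such entropy inequality can replace a comparison principle is due to Panov [8] and to De Lellis, Otto and Westdickenberg [9]; see [10] for a quantitative version. We use their idea but none of their results.

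Terms of size $O(\exp(-p^{0.01}))$ are called *negligible* and are omitted from the inequalities. Unmarked norms are $L^2$ norms.

### A.1 Normalization

Put $a_i=2^{-i}a$ and
$$U_i(x)=\frac{N(z_i+x)-2^{-i}n_0}{a_i}+x,\qquad V_i=\mathcal KU_i,\qquad u_i=-V_i',\qquad A_i=1+u_i .$$
We must show that $U_T(0)\le p^{0.951}$.

By (8) and (10) with $\delta=p^{-3}$, each halving worsens the assumed bound by at most $C\ln p$, and shrinks its range of validity by at most $C\ln p$. Hence
$$U_i(x),\,V_i(x)\le\tfrac12\varepsilon|x|+C(i+1)\ln p\qquad(|x|\le3R).\tag{20}$$
This settles the case $T\le T_1:=\lceil p^{0.9}\rceil+1$.

By (5), the functions $N$, $M$ and $|M'|$ at $z_i+x$ are at most $Cp^{1.05}a_ie^{C|x|/p}$ for all $x$. By (9), $z_i\ge2\ln n$. The rate equation becomes
$$U_{i+1}(x)=\tilde V_i(x+\gamma),\qquad\tilde V_i(z)=\sup_x\big[V_i(x)-(e^{z-x}-1-z+x)\big].$$
Thus $V_{i+1}=\mathcal K_\gamma\tilde V_i$, where $\mathcal K_\gamma f(x)=\mathcal Kf(x+\gamma)$. The error in this relation and in its derivatives is at most $e^{-cp}$ for $|x|\le p/2$, and at most $p^Ce^{C|x|/p}$ elsewhere. It is negligible in all the integrals below. We write $\tilde u_i=-\tilde V_i'$.

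*The convolution.* We have $\mathcal K_\gamma f(x)=\int\chi(s)f(x+s)\,ds$ with $|\chi|+|\chi'|\le Ce^{-|s|}$. By Euler's product, the Fourier multiplier has squared modulus
$$|(1-i\omega)\Gamma(1+i\omega)|^2=\prod_{l\ge2}\Big(1+\frac{\omega^2}{l^2}\Big)^{-1}\le\frac1{1+\omega^2/4}.\tag{21}$$

*The flow.* Drop the index $i$. With $v_j=\mu_je^{-z_i-x}$, the function $A$ is proportional to $\sum v_je^{-v_j}$, and $A+A'$ to $\sum v_j^2e^{-v_j}$. Both are positive, and $x\mapsto x+\tau\ln A(x)$ is a diffeomorphism of the line for $0\le\tau<1$. Define
$$V^\tau\big(x+\tau\ln A(x)\big)=V(x)-\tau g(A(x)),\qquad g(A)=A-1-\ln A\ge0.$$
This interpolates between $V$ at $\tau=0$ and $\tilde V$ as $\tau\uparrow1$. The slope $A=1-\partial_xV$ is constant along these characteristics, and
$$\partial_\tau V=A\ln A-A+1\in[0,u^2],\qquad\partial_\tau u^2+\partial_xq=0,$$
where $q=\int_1^A2(s-1)\ln s\,ds$ satisfies $|q|\le Cu^2\ln(2+A)$. For any $\kappa>0$, differentiation gives
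$$\partial_\tau(e^{\kappa V}u^2)+\partial_x(e^{\kappa V}q)=-\kappa e^{\kappa V}\,u\int_1^Ag(s)\,ds.\tag{22}$$
The right side is nonpositive, and it is at most $-c\kappa e^{\kappa V}u^3$ where $u\ge1$.

### A.2 A bound on the slope

Let $\phi=e^{-|x|/R}$ and $\mathcal E_i=\int\phi u_i^2$. The bounds on $M$ and $M'$, together with $A_i>0$, give
$$\|\sqrt\phi\,u_i\|_1\le Cp^{1.05},\qquad\mathcal E_0\le Cp^{2.1}.$$
The flow increases $\int\phi u^2$ by a factor at most $1+C\ln p/R$. Commuting $\sqrt\phi$ with convolution by $\chi$ or $\chi'$ costs $C/R$ in operator norm. So (21) gives
$$\mathcal E_{i+1}+\tfrac14\int\phi\,(u_{i+1}')^2\le(1+C\ln p/R)\,\mathcal E_i .$$

Since $T\ln p\ll R$, some $1\le i<T_1$ has $\int\phi(u_i')^2\le Cp^{1.2}$. Apply Nash's inequality [11],
$$\|f\|^6\le C\|f\|_1^4\|f'\|^2,$$
to $f=\sqrt\phi\,u_i$. It gives $\mathcal E_i\le Cp^{1.8}$, and this bound persists up to $T$. One more convolution and the Cauchy–Schwarz inequality yield
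$$|u_i|\le\Theta:=Cp^{0.9}\qquad(|x|\le3R,\ T_1\le i\le T).$$
The same bound holds along the flow for $|x|\le2R$.

### A.3 A weighted energy

Take $\kappa=p^{-0.91}$, so that $\kappa\Theta\to0$. Define
$$\psi=e^{\kappa(V-\varepsilon|x|)},\qquad F(V)=\int_{-2R}^{2R}\psi\,(\kappa^2+u^2)\,dx .$$
By (20), $\psi$ is negligible for $R\le|x|\le2R$. This remains true along the flow, because $V^\tau\le\tilde V$. Boundary terms are therefore negligible.

*Flow step.* Consider a characteristic with $u\ge1$. Along it $\psi$ changes by a bounded factor, and the Jacobian is at least $1-\tau$. Integrating (22) against $e^{-\kappa\varepsilon|x|}$ and using $\partial_\tau V\le u^2$, we get
$$F(\tilde V_i)\le(1+C\kappa\varepsilon\ln p)\,F(V_i)-c\kappa\int_{u_i\ge1}\psi_iu_i^3 .\tag{23}$$

*Convolution step.* We claim that
$$F(V_{i+1})\le(1+C\kappa\varepsilon)\,F(\tilde V_i)+C\kappa^2\int\psi_{i+1}u_{i+1}^4 .\tag{24}$$
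Extend $\tilde V=\tilde V_i$ by constants outside $[-2R,2R]$, put $V=\mathcal K_\gamma\tilde V$, and integrate over the whole line. These changes are negligible. Set
$$\tilde f=\tilde\psi^{1/2}\tilde u,\qquad f=\psi^{1/2}u,\qquad\bar f=\mathcal K_\gamma\tilde f,\qquad\Delta(x,s)=\tfrac12\ln\frac{\psi(x)}{\tilde\psi(x+s)},$$
$$\rho(x)^2=\int e^{-|s|/2}\,\tilde u(x+s)^2\,ds,\qquad d(x)^2=\int e^{-|s|/4}\big(\tilde f(x+s)-\bar f(x)\big)^2ds .$$
By Plancherel's theorem and (21), there is an absolute $c_1>0$ with
$$\|\bar f\|^2+c_1\|d\|^2\le\|\tilde f\|^2.\tag{25}$$

The definitions give
$$|\Delta|\le C\kappa\min\big\{\Theta(1+|s|),\,(\rho+\varepsilon)e^{|s|/4}\big\},\qquad\int\chi\Delta\,ds=O(\kappa\varepsilon).$$
Now write
$$f-\bar f=\bar f\int\chi\,(e^\Delta-1)\,ds+\int\chi\,(e^\Delta-1)\big(\tilde f(x+s)-\bar f\big)\,ds .$$
Taylor's formula in the first integral and Cauchy–Schwarz in the second show that
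$$|f-\bar f|\le C(\kappa\varepsilon+\kappa^2\rho^2)|\bar f|+C\kappa(\rho+\varepsilon)d.\tag{26}$$
Since $\rho\le C\Theta$, this implies $|\bar f|\le2|f|+d$.

The identity $\psi(x)^{1/2}\tilde u(x+s)=e^\Delta\tilde f(x+s)$ gives $\psi^{1/2}\rho\le C(|\bar f|+d)$ and $|\bar f|\le C\Theta\psi^{1/2}$. Together these bounds yield
$$\rho|\bar f|\le C|uf|+C\Theta d .$$
By (26), Young's inequality and $\kappa\Theta\to0$,
$$f^2\le(1+C\kappa\varepsilon)\bar f^2+C\kappa^2\rho^2\bar f^2+\tfrac12c_1d^2\le(1+C\kappa\varepsilon)\bar f^2+C\kappa^2u^2f^2+c_1d^2 .$$
Integrating and using (25) handles the $u^2$ part of $F$.

For the other part, $\psi\le(1+C\kappa\rho)\tilde\psi$. Moreover $\kappa^3\rho\le\kappa^2(\kappa^2+\rho^2)$ and $\int\tilde\psi\rho^2\le C\|\tilde f\|^2$. So this part grows by at most $C\kappa^2F(\tilde V)$, and (24) follows.

### A.4 Completion of the proof

The last term of (24) is at most
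$$C\kappa^2F(V_{i+1})+C\kappa^2\Theta\int_{u_{i+1}\ge1}\psi_{i+1}u_{i+1}^3 .$$
Because $\kappa\Theta\to0$, the negative term of (23) at index $i+1$ absorbs this integral. Inequality (24) also gives $F(V_{i+1})\le2F(\tilde V_i)$. Hence
$$F(\tilde V_{i+1})\le(1+C\kappa\varepsilon\ln p)\,F(\tilde V_i).$$

By (20), $F(\tilde V_{T_1})\le p^C$. Therefore
$$\int\psi_T\le\kappa^{-2}F(V_T)\le\exp(Cp^{0.04}\ln p).$$
Since $\kappa|V_T'|\le1$, it follows that $V_T(-3\ln p)\le Cp^{0.95}\ln p$. Finally, (10) with $\delta=p^{-3}$ gives
$$U_T(0)\le V_T(-3\ln p)+C\ln p\le p^{0.951}.\qquad∎$$
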